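# Exponential Lower Bounds for Lagrangian Dual Decision Rules with Cost-Independent or Standard Nonlinear Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lagrangian dual decision rules (LDDRs) bound a multistage stochastic mixed-integer program by confining the multipliers to the span of some basis functions. We study how much a better basis can achieve. We construct two-item lot-sizing instances with stagewise independent demands whose perfect information bound is zero and whose optimal value is bounded away from zero. First, for every $\delta>0$ there are families of instances with $N$ scenarios and $O_\delta(\log N)$ stages that differ only in setup costs and have no nonanticipative duality gap. Any basis of fewer than $N^{1-\delta}$ functions chosen independently of these costs gives a bound of $o(1)$ on almost all of them, whereas $N$ functions are exact on all. Second, on explicit $T$-stage instances with clipped normal demands, a basis of ridge, radial and product functions needs $2^{\Omega(T/\log T)}$ members to certify any fixed fraction of the optimal value, even if it is tuned to the instance. Neither result limits the size of the weights. Some restriction on the basis is necessary, because one tailored function closes the gap, exactly in the first case and asymptotically in the second.

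## 1. Introduction

*Multistage stochastic mixed-integer programming* (MSMIP) deals with sequences of partly discrete decisions, each taken before the later data are known. Simulating a policy gives an upper bound on the minimum expected cost. Good lower bounds are harder to find. The *perfect information* (PI) bound lets the decision maker see the future. The *nonanticipative* (NA) Lagrangian dual charges for that foresight, but it has separate multipliers for every scenario.

Daryalal, Bodur and Luedtke (2024), cited below as DBL, avoid enumerating scenarios by writing the multipliers as linear combinations of basis functions. They apply this idea to the NA dual and to the *stagewise* (SW) dual, and prove that the former is at least as strong when its basis is suitably chosen. On lot-sizing instances, affine bases remove a substantial part of the optimality gap. DBL mention polynomial, piecewise linear, radial and learned bases as alternatives, and propose piecewise linear rules as future work.

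We ask whether such choices can bring the restricted bound close to the full NA bound with a moderate number of functions. The question needs care, since an optimal multiplier is itself a basis with one function per stage. A lower bound must limit either what the basis knows or the form it takes. We prove one theorem of each kind, both within the lot-sizing model of DBL.

### 1.1. Related Literature

Dentcheva and Römisch (2004) compare the unrestricted SW and NA duals. Dual decision rules for linear problems are developed by Kuhn et al. (2011) and Bodur and Luedtke (2022), and piecewise linear rules by Georghiou et al. (2015). Brown et al. (2010) penalize foresight in dynamic programs, and Desai et al. (2012) optimize such penalties over a linear space. Limits of affine *primal* rules are known in robust optimization (Bertsimas and Goyal 2012). We know of no earlier lower bound on the size of an LDDR basis.

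Our proofs reduce the question to approximation in $L_1$. For squared loss, it is standard that a small linear space cannot approximate many orthogonal functions, such as parities (see Kamath et al. 2020). That argument fails in $L_1$, where $N$ parities can be approximated in dimension $o(N)$ (see Malykhin 2022). Malykhin also proves $L_1$ lower bounds for independent functions, but our targets are generated by only $O(\log N)$ independent signs. Malykhin and Ryutin (2024) bound average widths through weak moments, and Lemma 3 is in that spirit. It uses the change of density of Lewis (1978), much as Forster (2002) normalizes vectors before applying a spectral bound.

Exponential lower bounds for sums of ridge functions are known from the study of neural networks (Eldan and Shamir 2016, Daniely 2017, Safran et al. 2024). Recent versions treat the Gaussian measure (Bortolotto et al. 2026) and product distributions (arXiv:2612.41251). From this literature we borrow the use of rotation invariance and of targets resembling the inner product modulo 2. We need an $L_1$ estimate that allows unbounded weights and product terms, for a target produced by a lot-sizing problem, and we prove it directly. Encoding subset sums in production capacities goes back to Florian et al. (1980).

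### 1.2. Our Contributions

- **A reduction to $L_1$ approximation.** We construct instances on which any NA bound is at most half the improvement, over the zero function, with which the multipliers of the first two stages approximate a certain function $G$. The later multipliers are unrestricted (Proposition 1).
- **A nearly tight bound for cost-independent bases.** A basis may be designed for the demand distribution and the constraints. If it does not depend on the setup costs, it can need $N^{1-\delta}$ functions, where $N$ is the number of scenarios (Theorem 1). The exponent cannot exceed 1. An additive version holds for a single item (Corollary 1).
- **An exponential bound for tuned bases.** On instances with clipped normal demands, sums of monomials, hinge functions, radial functions or single-layer neurons need exponentially many terms. This holds however their directions, breakpoints, centers and weights are chosen (Theorem 2).

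Section 2 recalls the duals and the model. Section 3 builds the instances, and Section 4 proves the lower bounds. The lemmas are proved in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. The Euclidean norm is $|\cdot|$. On a probability space, $\|\cdot\|_p$ is the $L_p$ norm and $\operatorname{dist}_1$ is the $L_1$ distance. The triangle wave
$$\omega(x)=1-2\operatorname{dist}(x,2\mathbb Z)$$
is even and 2-Lipschitz, takes values in $[-1,1]$, and satisfies $\omega(x+1)=-\omega(x)$.

## 2. Problem Statement

### 2.1. Lagrangian Duals and Their Restrictions

Let $\xi=(\xi_1,\dots,\xi_T)$ be the data process and $\xi^t$ its history at stage $t$. Let $Y(\xi)$ be the set of decision sequences $v=(v_1,\dots,v_T)$ that are feasible on the path $\xi$. A *policy* selects $v\in Y(\xi)$ so that $v_t$ depends only on $\xi^t$. The least expected cost $\mathbb E\sum_t c_t^\top v_t$ of a policy is $\nu$.

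For integrable multipliers $\gamma_t(\xi)$, put $\tilde\gamma_t=\gamma_t-\mathbb E[\gamma_t\mid\xi^t]$ and
$$\mathfrak L(\gamma)=\mathbb E\Big[\min_{v\in Y(\xi)}\sum_{t\in[T]}(c_t+\tilde\gamma_t)^\top v_t\Big].$$
The PI bound is $\nu^{\rm PI}=\mathfrak L(0)$, and the NA bound is $\nu^{\rm NA}=\sup_\gamma\mathfrak L(\gamma)\le\nu$. An LDDR imposes $\gamma_t=\sum_k\alpha_{tk}\Psi_{tk}(\xi)$, with vector-valued basis functions $\Psi_{tk}$ and free real weights $\alpha_{tk}$. Optimizing the weights gives the restricted bound $\nu_R^{\rm NA}$.

The SW dual relaxes the equations linking consecutive stages. We use only one fact about its value $\nu^{\rm SW}$. By weak duality, it is at most the cost of any policy that satisfies these equations and stays in the convex hull of each stage's remaining constraints.

### 2.2. The Lot-Sizing Model

We use the multi-item model of DBL with two items and no overtime. For item $j$ in stage $t$, the variables are production $x_{tj}\ge0$, inventory $i^+_{tj}\ge0$, backlog $i^-_{tj}\ge0$ and a setup $y_{tj}\in\{0,1\}$. Write $z_{tj}=i^+_{tj}-i^-_{tj}$, with $z_{0j}=x_{0j}=0$. The constraints are
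$$
\begin{aligned}
&z_{tj}=z_{t-1,j}+x_{t-1,j}-D_{tj},\\
&\textstyle\sum_j(\Theta y_{tj}+x_{tj})\le\Theta+Q_t,\qquad x_{tj}\le\Theta y_{tj},\\
&i^+_{tj}+x_{tj}\le I,\qquad i^-_{tj}\le I.
\end{aligned}
$$
Only the demands $D_{tj}$ are random, and they form the process $\xi$. The costs are nonnegative setup, holding and backlog costs.

We take the setup time $\Theta$ larger than every $Q_t$. Thus stage $t$ offers a *batch* of size $Q_t$, which can be given to at most one item and need not be used in full. We set $I=\sum_tQ_t+2$. Total demand will be less than $I$, so the stage sets are compact and recourse is relatively complete, as DBL require.

## 3. Lot-Sizing Instances with a Hidden Parity

### 3.1. Construction

The horizon has an opening, $n$ blocks and a closing. Demands, costs and batch sizes that are not specified are zero.

- **Opening.** Stages 1 and 2 offer batches of sizes 1 and 2.
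- **Block $i\in[n]$.** The block has four parts, in this order.
  1. In the *entry stage*, item 1 has demand 4 and unit holding cost 2.
  2. In one or two *demand stages*, item 1 has a bounded nonnegative random demand.
  3. Several stages offer batches of integer sizes. A batch may be *marked*, in which case its setup cost for item 1 is 1.
  4. In the *exit stage*, item 1 has unit backlog cost 2.
- **Closing.** Another entry stage is followed by batches of sizes 2 and 4. In the last stage $T$, item 1 has demand $3/2$, and both items have unit backlog cost 2.

The random demands of item 1 are independent. Let $R_i$ be its total demand in block $i$, including the entry stage. We require the following.

**Assumption 1.** For every block $i$, every value of $R_i$ and every $s\in[0,2]$, some set of unmarked batches of the block has a total size $Z$ with $s+Z-R_i\in[0,2]$.

In a demand stage, the demand of item 2 is the largest possible demand of item 1 minus the realized one. In stage $T$, item 2 has the deterministic demand that makes
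$$\sum_{t,j}D_{tj}=\sum_tQ_t-1\tag{1}$$
on every path. This demand is nonnegative by Assumption 1 with $s=0$.

Put $\bar s_0=0$. In block $i$, take the first set, in a fixed order, that satisfies Assumption 1 for $s=\bar s_{i-1}$. Call it the *reference set*, denote its total size by $\bar Z_i$, and define
$$\bar s_i=\bar s_{i-1}+\bar Z_i-R_i\in[0,2],\qquad G(\xi)=\omega(\bar s_n).$$
A path is *regular* if, in each block $i$, all sets of unmarked batches whose total size $Z$ satisfies $|Z-R_i|<6$ have the same parity of $Z$. Let $\rho$ be the probability that the path is not regular.

### 3.2. Three Policies

On a regular path, the first setup $y_{11}$ fixes the parity of the capacity that a cheap solution gives to item 1. The sign of $G$ tells which parity is right.

**Lemma 1.** *There are policies $v^0,v^1,v^2$ with the following properties.*

1. *On every path, $v^0$ and $v^2$ cost $G^-$, and $v^1$ costs $G^+$.*
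2. *From stage 3 through the last demand stage, $v_t^1=\frac12(v_t^0+v_t^2)$.*
3. *For $t=1,2$, the vector $h_t=\frac12(v_t^0+v_t^2)-v_t^1$ is deterministic and does not depend on the blocks.*

**Lemma 2.** *On a regular path, a feasible solution costs at least $G^-$ if $y_{11}=0$, and at least $G^+$ if $y_{11}=1$.*

Property 2 is the key to the construction. After stage 2, no penalty that is linear in the decisions can distinguish $v^1$ from an equal mixture of $v^0$ and $v^2$.

### 3.3. Bound Comparison

**Proposition 1.** *Let $g=\frac12(\mathbb E|G|-|\mathbb EG|)$.*

1. *We have $\nu^{\rm PI}=\nu^{\rm SW}=0$.*
2. *We have $g-\rho\le\nu^{\rm NA}\le\nu\le g$. The single basis function $G$, attached to $y_{11}$, gives a bound of at least $g-\rho$.*
3. *For all integrable multipliers $\gamma$,*
$$\mathfrak L(\gamma)\le\tfrac12\big(\mathbb E|G|-\mathbb E|G-\Gamma|\big),\qquad\text{where }\ \Gamma=\sum_{t=1}^2h_t^\top(\gamma_t-\mathbb E\gamma_t).\tag{2}$$

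*Proof.* Costs are nonnegative, and on each path one of $v^0,v^1$ costs nothing. Hence $\nu^{\rm PI}=0$ and $\nu^{\rm SW}\ge0$. In the convex hull of a stage, a batch can be split between the items. Give item 1 nothing in the opening, exactly $R_i$ units from the unmarked batches of block $i$, and both closing batches. Give the rest to item 2. Item 1 has net inventory 0 at each exit stage, and both items finish with $1/2$. The cost is zero, so $\nu^{\rm SW}=0$.

For part 2, Lemma 1 gives $\nu\le\min\{\mathbb EG^-,\mathbb EG^+\}=g$. Now put the multiplier $-G$ on $y_{11}$ and zero elsewhere. By Lemma 2, the pathwise minimum on a regular path is at least
$$\min\{G^-,\;G^+-G+\mathbb EG\}=G^-+\min\{0,\mathbb EG\}.$$
On other paths it is smaller by at most 1, because $G^\pm\le1$ and costs are nonnegative. Taking expectations gives $g-\rho$.

For part 3, let $\ell_u=\sum_t(c_t+\tilde\gamma_t)^\top v_t^u$ and $\bar\ell=\frac12(\ell_0+\ell_2)$. The pathwise minimum is at most
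$$\min\{\ell_1,\bar\ell\}=\tfrac12(\ell_1+\bar\ell)-\tfrac12|\ell_1-\bar\ell|.$$
Each $v_t^u$ is bounded and determined by $\xi^t$, so $\mathbb E[\tilde\gamma_t^\top v_t^u]=0$. It follows that $\mathbb E[\ell_1+\bar\ell]=\mathbb E|G|$. After the last demand stage the whole path is known, so $\tilde\gamma_t=0$ there. Lemma 1 therefore gives $\ell_1-\bar\ell=G^+-G^--\Gamma=G-\Gamma$. ∎

By part 1, no SW basis improves on the PI bound. We turn to the NA dual.

## 4. Lower Bounds on the Number of Basis Functions

### 4.1. Approximation with Unbounded Weights

The next lemma bounds the right-hand side of (2). It assumes nothing about the approximating space except its dimension.

**Lemma 3.** *Let $\mu$ be a probability measure and $V\subset L_1(\mu)$ a space of dimension at most $d$. Let $F_\theta$ and $S_\theta$ be jointly measurable $[-1,1]$-valued functions depending on a random parameter $\theta$. Suppose that, for some $q\ge2$ and $\lambda>0$,*
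$$\Big(\mathbb E_\theta\Big|\int S_\theta f\,d\mu\Big|^q\Big)^{1/q}\le\lambda\|f\|_2\qquad\text{for all }f\in L_2(\mu).\tag{3}$$
*Then*
$$\mathbb E_\theta\operatorname{dist}_1(F_\theta,V)\ge\mathbb E_\theta\int S_\theta F_\theta\,d\mu-3\big(\lambda^2d^{\,1+2/q}\big)^{1/3}.$$

### 4.2. Cost-Independent Bases

Fix $m\ge2$. Each block has one demand stage, chosen so that $R_i=8(m+J_i)$ with $J_i$ uniform on $[m]$. For each $l\in[m]$, the block offers three batches, of sizes
$$8(m+l)-1,\qquad 8(m+l),\qquad 8(m+l)+1.$$
An array $\theta\in\{-1,1\}^{n\times m}$ determines the marks. If $\theta_{il}=1$, the two odd batches of this triple are marked in block $i$. Otherwise the even batch is marked.

These instances have $N=m^n$ scenarios and $T=3(m+1)n+6$ stages. They differ only in their setup costs, which are 0 or 1.

**Theorem 1.** *Every instance of this family has $\nu^{\rm PI}=0$ and $\nu^{\rm NA}=\nu$. Fix $K$ basis functions in total for stages 1 and 2, independently of $\theta$. Let the weights, and the multipliers of all later stages, be optimized freely for each $\theta$. For uniformly random $\theta$ and every $q\ge2$,*
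$$\mathbb E_\theta\,\nu_R^{\rm NA}\le\frac32\left(\frac{(q-1)^n(K+1)^{1+2/q}}{N}\right)^{1/3}.\tag{4}$$
*In particular, let $0<\delta<1$, $m\ge(6/\delta)^{3/\delta}$ and $K\le N^{1-\delta}$. Then all but a fraction $4N^{-\delta/18}$ of the instances satisfy*
$$\nu_R^{\rm NA}\le N^{-\delta/18}\qquad\text{and}\qquad\nu^{\rm NA}=\nu\ge\tfrac12\big(1-N^{-1/4}\big).$$
*Conversely, one fixed basis of $N$ functions gives $\nu_R^{\rm NA}=\nu$ for every $\theta$.*

*Proof.* We first verify the conditions of Section 3. If $\theta_{iJ_i}=1$, the batch of size $R_i$ is unmarked. Otherwise the batches of sizes $R_i\pm1$ are unmarked, and one of them keeps $s+Z-R_i$ in $[0,2]$. Thus Assumption 1 holds.

Any two batches of a block total at least $16m+14\ge R_i+14$. A batch from another triple differs from $R_i$ by at least 7. Hence a set with $|Z-R_i|<6$ consists of one batch from triple $J_i$. If it is unmarked, then $(-1)^Z=\theta_{iJ_i}$. So every path is regular, and
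$$G=G_\theta=\prod_{i\in[n]}\theta_{iJ_i}.$$
Proposition 1 gives $\nu^{\rm PI}=0$ and $\nu^{\rm NA}=\nu=\frac12(1-|\mathbb EG_\theta|)$. It also gives the converse statement, since the $N$ scenario indicators, attached to $y_{11}$, span every $G_\theta$.

Next, let $V$ be spanned by the constant 1 and the functions $h_t^\top\Psi_{tk}$ for $t=1,2$. This space has dimension at most $K+1$ and does not depend on $\theta$. By (2),
$$0\le\nu_R^{\rm NA}\le\tfrac12\big(1-\operatorname{dist}_1(G_\theta,V)\big).$$
For a function $f$ on $[m]^n$, the expectation over scenarios
$$p(\theta)=\mathbb E[G_\theta f]=\frac1N\sum_{l\in[m]^n}f(l)\prod_i\theta_{il_i}$$
is a multilinear polynomial of degree $n$ in independent uniform signs, with $\|p\|_2=N^{-1/2}\|f\|_2$. Such a polynomial satisfies $\|p\|_q\le(q-1)^{n/2}\|p\|_2$ for $q\ge2$ (Bonami 1970; see O'Donnell 2014, Theorem 9.21). Lemma 3 with $F_\theta=S_\theta=G_\theta$ and $\lambda^2=(q-1)^n/N$ now proves (4).

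Finally, take $q=6/\delta$. Then $(q-1)^n\le N^{\delta/3}$ and $(K+1)^{1+2/q}\le4N^{1-2\delta/3}$, so the right-hand side of (4) is at most $3N^{-\delta/9}$. Also, $\mathbb E_\theta(\mathbb EG_\theta)^2=1/N$. By Markov's inequality, the two asserted estimates fail with probabilities at most $3N^{-\delta/18}$ and $N^{-1/2}$. ∎

The instances themselves are easy. One of $v^0,v^1$ is optimal, and the sign of $\prod_i\sum_l\theta_{il}$ tells which. The obstacle lies only in representing the multipliers. The theorem also covers any adaptive selection of basis functions from a fixed dictionary of size $N^{1-\delta}$.

A small case can be checked by hand. If every row of $\theta$ sums to zero, then $G$ is orthogonal to each function that ignores some block. For polynomial rules of degree less than $n$, this gives $\mathbb E|G-\Gamma|\ge\mathbb E[G(G-\Gamma)]=1$, so $\nu_R^{\rm NA}=0$ while $\nu=1/2$. With $m=n=2$, four scenarios already defeat every affine basis.

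The second item is needed only to make the loss multiplicative.

**Corollary 1.** *There is a family of single-item instances for which Theorem 1 holds after the expected total demand is subtracted from $\nu$, $\nu^{\rm PI}$, $\nu^{\rm NA}$ and $\nu_R^{\rm NA}$.*

The proof is at the end of Appendix B.

### 4.3. Ridge, Radial and Product Bases

We now allow the basis to depend on all the data. For $n\ge2$, let $\sigma=n^2$, and let $M$ be the least power of two with $M/2-3\ge2\sigma\sqrt n$. Each block offers unmarked batches of sizes
$$2,\,4,\,8,\dots,M/2\qquad\text{and}\qquad M-1.$$
Let $a,b\in\mathbb R^n$ be independent standard Gaussian vectors. Block $i$ has two demand stages. The demands $A_i$ and $B_i$ of item 1 are $M/2-3-\sigma a_i$ and $M/2-3-\sigma b_i$, each clipped to $[0,M-6]$. This defines one instance for each $n$, with $T=\Theta(n\log n)$ stages and polynomially bounded data.

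Call an integrable function of the demands *$r$-simple* if it has one of the forms
$$\varphi(A)\,\psi(B)\qquad\text{or}\qquad\Phi(LA,\,|A|,\,B).$$
Here $L$ is any $r\times n$ matrix, and $\varphi,\psi,\Phi$ are any Borel functions. Different functions may use different matrices. The following are 1-simple.

- **Products of functions of single stages.** These include monomials of any degree, tensor-product splines and indicators of boxes.
- **Ridge functions $\varphi(w^\top\xi)$.** These include hinges along arbitrary directions and neurons with arbitrary activations.
- **Radial functions $\varphi(|\xi-\xi_0|)$.** Indeed, $|\xi-\xi_0|^2$ is the sum of $2|A|^2$, a linear form in $A$, and a function of $B$.

Any integrable function of $r$ linear features of $\xi$ is $r$-simple.

**Theorem 2.** *These instances have $\nu^{\rm PI}=0$, and both $\nu^{\rm NA}$ and $\nu$ equal $\frac14+O(1/n)$. There is an absolute constant $n_0$ such that the following holds for $n\ge n_0$. Suppose that all entries of $\gamma_1$ and $\gamma_2$ lie in the span of $K\ge1$ functions that are $r$-simple, where*
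$$K\,n^{10r}\le(3/2)^n.$$
*Then $\mathfrak L(\gamma)\le17/n$, whatever the later multipliers are.*

The proof uses two more lemmas. The first provides a smoothing operator under which each simple function has low rank as a kernel in $(a,b)$. The second will show that $G$ is far from having low rank. Let $\mu$ be the standard Gaussian measure on $\mathbb R^n$.

**Lemma 4.** *For every integer $k\ge1$ there is a Markov kernel $a\mapsto a'$ that preserves $\mu$ and has the following properties, where $Pf(a)=\mathbb E[f(a')\mid a]$.*

1. *If $|a|\le2\sqrt n$, then $\mathbb E[\,|a-a'|\mid a]\le6n/\sqrt k$.*
2. *Let $L$ have $p$ rows. As $f$ ranges over the integrable functions of $(La,|a|)$, the functions $Pf$ lie in a space of dimension at most $(k+1)^{p+1}$.*

**Lemma 5.** *Let $\chi$ be $\Lambda$-Lipschitz with $\chi(x+1)=-\chi(x)$. The kernel*
$$H_\chi(a,b)=\chi\Big(\sigma\sum_i(a_i+b_i)\Big)\prod_i\operatorname{sgn}(a_i+b_i)$$
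*defines an operator on $L_2(\mu)$ of norm at most $\Lambda(2/\pi)^n$.*

*Proof of Theorem 2.* We first identify $G$. The subset sums of a block are the even numbers from 0 to $M-2$ and the odd numbers from $M-1$ to $2M-3$. Consecutive sums differ by at most 2, and $4\le R_i\le2M-8$. Thus Assumption 1 holds.

Let $\mathcal E$ be the event that $|a|,|b|\le2\sqrt n$ and $\sigma|a_i+b_i|\ge6$ for all $i$. Chebyshev's inequality gives $\mathbb P(|a|>2\sqrt n)\le2/(9n)$. Hence
$$\mathbb P(\mathcal E^c)\le\frac4{9n}+\frac{12n}{\sigma\sqrt{4\pi}}\le\frac4n.$$
On $\mathcal E$ no demand is clipped, and $R_i=M-2-\sigma(a_i+b_i)$. A subset sum with $|Z-R_i|<6$ is then even if $a_i+b_i>0$ and odd otherwise. So the path is regular and $G=F$, where $F=H_\omega$. In particular, $\rho\le4/n$.

Lemma 5 gives $|\mathbb EF|\le2(2/\pi)^n$. The function $|\omega|$ has period 1, mean $1/2$ and an absolutely convergent Fourier series. Its argument in $F$ is normal with variance $2n\sigma^2$, so $\mathbb E|F|=\frac12+O(e^{-4\pi^2n\sigma^2})$. Therefore $g=\frac14+O(1/n)$, and Proposition 1 yields the first assertion.

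We next smooth the multiplier. The function $\Gamma$ in (2) is a sum of $K+1$ functions that are $r$-simple. Put $\Gamma'=\Gamma\cdot\mathbf 1\{|a|\le2\sqrt n\}$. On this ball, $A$ is affine in $a$, and $|A|$ is determined by $|a|$ and $\sum_ia_i$. Each term of $\Gamma'$ is therefore either a product of a function of $a$ and a function of $b$, or a function of $(L'a,|a|,b)$, where $L'$ has $r+1$ rows. Since $F=G$ and $\Gamma'=\Gamma$ on $\mathcal E$, and $|F|,|G|\le1$,
$$\mathbb E|G-\Gamma|\ge\mathbb E|F-\Gamma'|-8/n.\tag{5}$$

Apply Lemma 4 in the variable $a$, with $k=n^9$. As $b$ varies, the smoothed sections of a product term span at most one dimension. Those of any other term span at most $(k+1)^{r+2}$ dimensions. Hence, for almost every $b$, the function $P\Gamma'(\cdot,b)$ belongs to one fixed space $V\subset L_1(\mu)$ of dimension at most
$$d=(K+1)(n^9+1)^{r+2}\le2Kn^{10r+20}.$$

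Smoothing changes $F$ very little. For fixed $a$ and $a'$, the signs of $a_i+b_i$ and $a_i'+b_i$ differ with probability at most $|a_i-a_i'|/\sqrt{2\pi}$. Thus
$$\mathbb E_b|F(a,b)-F(a',b)|\le(1+2\sigma)\sum_i|a_i-a_i'|\le3\sigma\sqrt n\,|a-a'|.$$
Using Lemma 4 inside the ball and the trivial bound 2 outside it, we obtain
$$\mathbb E|F-PF|\le\frac{18\sigma n^{3/2}}{\sqrt k}+\frac4{9n}\le\frac{19}n.$$
Because $P$ is a contraction on $L_1(\mu)$,
$$\mathbb E|F-\Gamma'|\ge\mathbb E|PF-P\Gamma'|\ge\mathbb E_b\operatorname{dist}_1(F(\cdot,b),V)-19/n.\tag{6}$$

Finally, let $\chi=\max\{-1,\min\{1,n\omega\}\}$ and $S=H_\chi$. Then $SF\ge|F|-1/n$ almost everywhere. By Lemma 5, condition (3) holds with random parameter $b$, $q=2$ and $\lambda=2n(2/\pi)^n$. Lemma 3 and $\mathbb E|F|\ge\mathbb E|G|-4/n$ give
$$\mathbb E_b\operatorname{dist}_1(F(\cdot,b),V)\ge\mathbb E|G|-5/n-3(\lambda d)^{2/3}.\tag{7}$$
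Combining (2) with (5)–(7),
$$\mathfrak L(\gamma)\le\frac{16}n+\frac32(\lambda d)^{2/3},\qquad\lambda d\le4n^{21}(3/\pi)^n.$$
The second term is at most $1/n$ for all large $n$. ∎

Table 1 summarizes the two results.

| | Theorem 1 | Theorem 2 |
|---|---|---|
| Demands | Uniform on $m$ values | Clipped normal |
| Form of the basis | Arbitrary | Ridge, radial, product |
| Basis may depend on | All data except setup costs | All data |
| $\nu^{\rm PI}$ and $\nu^{\rm SW}$ | $0$ | $0$ |
| $\nu^{\rm NA}$ and $\nu$ | $\frac12-o(1)$ for almost all $\theta$ | $\frac14+o(1)$ |
| Bound is $o(1)$ for | $K\le N^{1-\delta}$, almost all $\theta$ | $K\le(3/2)^n/n^{10}=2^{\Theta(T/\log T)}$ |

*Table 1. The two lower bounds.*

## 5. Conclusion

In the worst case, a cost-independent LDDR basis cannot save a fixed power of the number of scenarios. Tuning a sum of ridge, radial or product functions to the instance still leaves an exponential requirement. Both failures occur in lot-sizing instances where the full NA dual is exact or asymptotically exact and a simple policy is optimal or asymptotically optimal.

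These are asymptotic statements about constructed instances, and they do not conflict with the numerical results of DBL. Theorem 2 does not cover deep networks, and neither theorem covers penalties that are nonlinear in the decisions. Since Proposition 1 relies on linearity in the decisions, such penalties are a natural place to look for stronger guarantees.

## References

Bertsimas D, Goyal V (2012) On the power and limitations of affine policies in two-stage adaptive optimization. *Math. Program.* 134:491–531.

Bodur M, Luedtke JR (2022) Two-stage linear decision rules for multi-stage stochastic programming. *Math. Program.* 191:347–380.

Bonami A (1970) Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* 20(2):335–402.

Bortolotto C, Ganacim F, Oliveira RI (2026) Depth separation for neural networks under Gaussian measure. arXiv:2610.28800.

Brown DB, Smith JE, Sun P (2010) Information relaxations and duality in stochastic dynamic programs. *Oper. Res.* 58:785–801.

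Daniely A (2017) Depth separation for neural networks. *Conference on Learning Theory.*

Daryalal M, Bodur M, Luedtke JR (2024) Lagrangian dual decision rules for multistage stochastic mixed-integer programming. *Oper. Res.*, doi:10.1287/opre.2022.2366. arXiv:2001.00761.

Dentcheva D, Römisch W (2004) Duality gaps in nonconvex stochastic optimization. *Math. Program.* 101:515–535.

*Depth separation and sharp approximation bounds under product distributions.* Preprint, arXiv:2612.41251.

Desai VV, Farias VF, Moallemi CC (2012) Pathwise optimization for optimal stopping problems. *Management Sci.* 58:2292–2308.

Eldan R, Shamir O (2016) The power of depth for feedforward neural networks. *Conference on Learning Theory.*

Florian M, Lenstra JK, Rinnooy Kan AHG (1980) Deterministic production planning: Algorithms and complexity. *Management Sci.* 26:669–679.

Forster J (2002) A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65:612–625.

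Georghiou A, Wiesemann W, Kuhn D (2015) Generalized decision rule approximations for stochastic programming via liftings. *Math. Program.* 152:301–338.

Kamath P, Montasser O, Srebro N (2020) Approximate is good enough: Probabilistic variants of dimensional and margin complexity. *Conference on Learning Theory.*

Kuhn D, Wiesemann W, Georghiou A (2011) Primal and dual linear decision rules in stochastic and robust optimization. *Math. Program.* 130:177–209.

Lewis DR (1978) Finite dimensional subspaces of $L_p$. *Studia Math.* 63:207–212.

Malykhin Y (2022) Widths and rigidity. arXiv:2205.03453.

Malykhin Y, Ryutin K (2024) Widths and rigidity of unconditional sets and random vectors. arXiv:2404.10098.

O'Donnell R (2014) *Analysis of Boolean Functions.* Cambridge University Press.

Safran I, Reichman D, Valiant P (2024) Depth separations in neural networks: Separating the dimension from the accuracy. arXiv:2402.07248.

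## Appendix A. Proof of Lemma 1

Each policy uses every batch in full, and gives item 2 all batches not given to item 1. It makes no setup in a stage without a batch. In the opening, policy $u\in\{0,1,2\}$ gives item 1 the batch of size $u$, or none if $u=0$. In every block it gives item 1 the reference set, which is determined before the first batch of that block.

From stage 3 through block $n$, setups and production are the same for all three policies. If $z_{tj}$ denotes the net inventories of policy 0, those of policy $u$ are $z_{t1}+u$ and $z_{t2}-u$. Represent them by
$$(i^+_{t1},i^-_{t1})=(z_{t1}^++u,\;z_{t1}^-),\qquad(i^+_{t2},i^-_{t2})=(z_{t2}^+,\;z_{t2}^-+u).$$
The one exception is item 1 in the entry stage of block $i$, where we use $(0,\,4-\bar s_{i-1}-u)$. In the opening and the closing, use the positive and negative parts of the net inventories.

All these values are nonnegative and respect the bound $I$. Within the blocks they are affine in $u$. This proves properties 2 and 3. Since $\bar s_i+u\in[0,4]$, no entry or exit stage incurs a cost.

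In the closing, give item 1 the total $Z'\in\{2,4,6\}$ that minimizes $|e|$, where $e=\bar s_n+u+Z'-6$. Then $|e|=\operatorname{dist}(\bar s_n+u,2\mathbb Z)$. Item 1 finishes with net inventory $\frac12+e$. By (1), item 2 finishes with $\frac12-e$. The cost is
$$(2|e|-1)^+=\omega(\bar s_n+u)^-=\big((-1)^uG\big)^-,$$
which proves property 1. ∎

## Appendix B. Proofs of Lemma 2 and Corollary 1

*Proof of Lemma 2.* Since $|G|\le1$, we may assume that the solution costs less than 1. It then gives no marked batch to item 1.

Let $Z$ be the total size of the batches set up for item 1, and let $Z_i$ be the part in block $i$. Let $W=Z-\sum_tx_{t1}\ge0$ be the unused part of $Z$, and put $e=Z-\sum_iR_i-6$. Item 1 finishes with net inventory $\frac12+e-W$. Item 2 receives at most $\sum_tQ_t-Z$ units, so by (1) it finishes with at most $\frac12-e$. The last stage therefore costs at least
$$2\big(W-e-\tfrac12\big)^++2\big(e-\tfrac12\big)^+\ \ge\ \max\big\{2(W-1),\ (2|e|-1)^+\big\}.\tag{8}$$

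Let $s_0=x_{11}+x_{21}\in[0,3]$, and let $s_i$ be the net inventory of item 1 at the exit of block $i$. Put $\eta_i=\operatorname{dist}(s_i,[0,4])$, so that $\eta_0=0$. The exit stage of block $i$ and the next entry stage together cost at least $2\eta_i$. With (8), this gives $W+\sum_i\eta_i<3/2$. The inventory balance over block $i$ now yields
$$|Z_i-R_i|\le|s_i-s_{i-1}|+W\le4+\eta_{i-1}+\eta_i+W<6.$$

Also $|\bar Z_i-R_i|\le2$, so regularity implies $Z_i\equiv\bar Z_i\pmod2$. The only odd batch outside the blocks is that of stage 1. Hence $e\equiv y_{11}+\bar s_n\pmod2$, and so $|e|\ge\operatorname{dist}(y_{11}+\bar s_n,2\mathbb Z)$. By (8), the cost is at least
$$\omega(y_{11}+\bar s_n)^-=\big((-1)^{y_{11}}G\big)^-.\qquad∎$$

*Proof of Corollary 1.* In the instances of Section 4.2, delete item 2, raise the last demand from $3/2$ to 2, and add $Q_t$ to the setup cost of each stage $t$. Define the *excess* of a solution as its cost minus the total demand. In the notation above, it consists of the charges for marks, entry stages and exit stages, plus
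$$e+2(W-e)^+=W+|W-e|\ge\max\{W,|e|\}.$$
The excess is thus nonnegative. If it is below 1, then $W+\sum_i\eta_i<1$, and the preceding argument shows that it is at least $\operatorname{dist}(y_{11}+\bar s_n,2\mathbb Z)$. Policy $u$ has excess $\operatorname{dist}(u+\bar s_n,2\mathbb Z)$.

Here $\bar s_n$ is an integer, so the last quantity equals $((-1)^uG)^-$. Lemmas 1 and 2 therefore hold for the excess. Total demand does not depend on the decisions, so the arguments for $\nu$, $\nu^{\rm PI}$, $\nu^{\rm NA}$ and $\nu_R^{\rm NA}$ apply unchanged. ∎

## Appendix C. Proof of Lemma 3

We may assume $\dim V=d\ge1$. The theorem of Lewis (1978), for $p=1$, states that $V$ has a basis $\psi=(\psi_1,\dots,\psi_d)$ such that, with $w=|\psi|$ and $0/0=0$,
$$\int\frac{\psi\psi^\top}{w}\,d\mu=\mathrm{Id}.$$
Taking traces gives $\int w\,d\mu=d$. Put $U=\psi/w$. If $f=\alpha^\top\psi$, then $\alpha=\int fU\,d\mu$. Hence $|\alpha|\le\|f\|_1$ and $|f|\le\|f\|_1w$.

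For $\eta>0$, let $\Omega_0=\{w\le d/\eta\}$, so that $\mu(\Omega_0^c)\le\eta$. Put $\zeta_\theta=\int_{\Omega_0}S_\theta\psi\,d\mu$. Let $f=\alpha^\top\psi$ be a point of $V$ nearest to $F_\theta$. Comparison with 0 shows that $\|f\|_1\le2$. We have
$$\|F_\theta-f\|_1\ge\int_{\Omega_0}S_\theta(F_\theta-f)\,d\mu\ge\int S_\theta F_\theta\,d\mu-\eta-\alpha^\top\zeta_\theta.$$
Hölder's inequality for the measure $|f|\,d\mu$, followed by $|f|\le\|f\|_1w$, gives
$$\alpha^\top\zeta_\theta=\int f\,U^\top\zeta_\theta\,d\mu\le2\Big(\int w\,|U^\top\zeta_\theta|^q\,d\mu\Big)^{1/q}.\tag{9}$$

For each fixed unit vector $e$,
$$\|\mathbf 1_{\Omega_0}\,e^\top\psi\|_2^2\le\frac d\eta\int\frac{(e^\top\psi)^2}w\,d\mu=\frac d\eta.$$
So (3) implies $\mathbb E_\theta|e^\top\zeta_\theta|^q\le(\lambda\sqrt{d/\eta})^q$. By Jensen's inequality and Tonelli's theorem, the expectation of the right-hand side of (9) is at most $2\lambda d^{1/2+1/q}\eta^{-1/2}$. The choice $\eta=(\lambda^2d^{1+2/q})^{1/3}$ makes the total loss $3\eta$. ∎

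## Appendix D. Proof of Lemma 4

Divide $[0,2\sqrt n]$ into $k$ equal intervals, and add the interval $(2\sqrt n,\infty)$. Write $\hat a=a/|a|$. Given $a$, draw the radius of $a'$ from the Gaussian radial law, conditioned on the interval containing $|a|$. Independently, draw the direction $\hat a'$ with density proportional to $(1+\hat a^\top\hat a')^k$ on the unit sphere. The two steps preserve the radial law and the uniform law, respectively. Hence the kernel preserves $\mu$.

The variable $|\hat a-\hat a'|^2/4=(1-\hat a^\top\hat a')/2$ has the beta distribution with parameters $\frac{n-1}2$ and $k+\frac{n-1}2$. Therefore
$$\mathbb E\big[|\hat a-\hat a'|^2\mid a\big]=\frac{2(n-1)}{k+n-1}\le\frac{2n}k.$$
For $|a|\le2\sqrt n$, it follows that
$$\mathbb E\big[|a-a'|\mid a\big]\le2\sqrt n\Big(\frac1k+\sqrt{\frac{2n}k}\Big)\le\frac{6n}{\sqrt k}.$$

For property 2, let $\mathcal H$ be the row space of $L$. On each of the $k+1$ shells, $Pf(a)$ is a constant multiple of $\pi(\hat a)$, where
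$$\pi(x)=\int_{\text{shell}}f(a')\,(1+x^\top\hat a')^k\,d\mu(a').$$
This polynomial has degree at most $k$. It is invariant under all orthogonal maps that fix $\mathcal H$ pointwise, because $f$ is. It is therefore a polynomial in the projection $x_{\mathcal H}$ and in $|x-x_{\mathcal H}|^2$.

On the unit sphere, $|x-x_{\mathcal H}|^2=1-|x_{\mathcal H}|^2$. So $\pi$ agrees there with a polynomial of degree at most $k$ in at most $p$ fixed coordinates. Each shell contributes at most $(k+1)^p$ dimensions. ∎

## Appendix E. Proof of Lemma 5

First consider one coordinate. Applying the normal distribution function to $a$ and to $-b$ turns the kernel $\operatorname{sgn}(a+b)$ into $\operatorname{sgn}(x-y)$ on $[0,1]^2$. For odd integers $l$,
$$\int_0^1\operatorname{sgn}(x-y)\,e^{\mathrm i\pi ly}\,dy=\frac2{\mathrm i\pi l}\,e^{\mathrm i\pi lx}.$$
These exponentials form an orthonormal basis of $L_2[0,1]$, so the operator has norm $2/\pi$. Its $n$-th tensor power, with kernel $\prod_i\operatorname{sgn}(a_i+b_i)$, has norm $(2/\pi)^n$.

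The function $\chi$ has period 2 and mean zero. Write $\chi(x)=\sum_{l\ne0}\hat\chi_le^{\mathrm i\pi lx}$. By the Cauchy–Schwarz inequality and Parseval's identity for $\chi'$,
$$\sum_{l\ne0}|\hat\chi_l|\le\Big(\sum_{l\ne0}(\pi l)^{-2}\Big)^{1/2}\Lambda\le\Lambda.$$
Each exponential in this series multiplies the tensor-power kernel by a function of $a$ and a function of $b$, both of modulus one. This leaves the operator norm unchanged. Summing over $l$ proves the lemma. ∎
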